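# NEGATIVE WEAK CONDITIONAL VARIANCES AND THE DISTANCE TO SLICING

Claude

*Autonomous unpublished manuscript*

The weak conditional variance of Li and Song replaces conditioning on a response by projection on to a feature space, and it can be negative. We determine the size of this effect. For every feature space and every response distribution, the largest expected negative part of the weak variance of a binary predictor is, within universal constant factors, the $L_\infty\to L_1$ distance from the projection to the nearest slicing. Here a slicing is a true conditional expectation, possibly set to zero on one slice. This gives a linear, dimension-free stability theorem for the classical characterization of conditional expectations as positive projections. When the negativity is small, a single slicing approximates the weak means and variances of all functional predictors of norm at most one. Moreover, a feature space that explains a fixed share of the variance of $r$ independent fair signs of the response must have either negativity bounded away from zero or dimension exponential in $r$.

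*MSC 2020 subject classifications:* Primary 62G08, 62R10; secondary 47B65, 60A10.

*Keywords and phrases:* Weak conditional moment, slicing, positive projection, stability, curse of dimensionality.

**1. Introduction.** We ask when the weak conditional variance is really a variance, and what it would cost to make it one.

Sliced Inverse Regression (SIR, Li [13]) and the Sliced Average Variance Estimator (SAVE, Cook and Weisberg [6]) divide the range of a response $Y$ into slices and compute moments of a predictor $X$ within each slice. When $Y$ is a function, the number of slices required can be prohibitive. Extending Bura and Cook [5], Li and Song [12] instead project on to a reproducing kernel Hilbert space $\mathcal M_Y$. This yields the weak conditional expectation $E(X\wr Y)$ and the weak conditional variance
$$\operatorname{var}(X\wr Y)=E(X\otimes X\wr Y)-E(X\wr Y)\otimes E(X\wr Y).\tag{1.1}$$
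Their estimators WIRE and WAVE, the analogues of SIR and SAVE, are unbiased under the usual conditions on $X$.

The operator (1.1) need not be nonnegative. Suppose $(X,Y)$ is Gaussian and $\mathcal M_Y$ consists of the affine functions of $Y$. Let $\xi$ be a standardized linear index of $X$, and write $E(\xi|Y)=a\zeta$ with $\zeta$ standard normal. Then
$$\operatorname{var}(\xi|Y)=1-a^2,\qquad \operatorname{var}(\xi\wr Y)=1-a^2\zeta^2 .$$
As $a\to1$, the probability that the weak variance is negative approaches $0.317$. This does not bias WAVE, but it prevents us from reading (1.1) as a dispersion. Could a better kernel make the negativity small, and still do something that slicing cannot?

Earlier work bears on this question in two ways. The first is exact: a positive orthogonal projection that preserves constants is a conditional expectation (Bahadur [3]; see also Douglas [7] and Andô [2]). This says nothing about small negativity. The second concerns stability. Kun [11] showed that regular graphs of fixed degree whose Markov operators have an asymptotic spectral gap on bounded functions are essentially disjoint unions of expanders. Alekseev, Liu and Thom [1] studied a matrix analogue for Markov operators built from unitaries. Kitaev [9] obtained a factorization, with linear error, of completely positive maps that are almost idempotent in completely bounded norm. All three start from an exactly positive operator. Our projection is nearly positive only on average. It does not come with a Markov kernel, and its $L_\infty$ norm can be arbitrarily large.

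We show that the negativity and the distance to slicing are the same quantity up to universal factors. Intuitively, small negativity makes the sets that the projection nearly preserves behave like a field, except that every set operation adds an error. The difficulty is to stop these errors from accumulating. Like [9] and [11], we alternate refinement with error reduction. We then select the slicing through a symmetric game between competing slicings, a device related to the maximal lotteries of Fishburn [8] and the investment game of Bell and Cover [4].

Section 2 defines the two quantities and Section 3 states the main theorem. Sections 4 and 5 treat functional predictors and Tychonoff regularization. Section 6 shows that requiring nearly nonnegative variances brings back the curse of dimensionality. All proofs are in the Supplementary Material, which follows the references.

**2. Weak conditional moments and slicings.** Let $Y$ be a random element of a separable Hilbert space, with distribution $\mu$. Let $\mathcal M_Y$ be generated by a kernel $\kappa$.

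**Assumption 1.** *The kernel $\kappa$ is measurable and $E\kappa(Y,Y)<\infty$.*

Then $\mathcal M_Y\subseteq L_2(\mu)$. Let $\Pi$ be the orthogonal projection on to its closure. An operator $T$ on $L_2(\mu)$ acts coordinatewise on Hilbert-valued functions. For a square-integrable random element $U$ of a separable Hilbert space, we abbreviate $T[E(U|Y=\cdot)]$ to $TU$.

By Proposition 1 of [12], $E(U\wr Y)=\Pi U$ whenever the Carleman construction of that paper defines the left side. We take this identity as the definition, so no range condition is needed. We apply (1.1) without centering $X$; centering makes no difference if $\Pi1=1$.

**Definition 1.** The *negativity* of $\Pi$ is
$$\nu=\sup_X E[\operatorname{var}(X\wr Y)]_-=\sup_{0\le f\le1}\int\big[\Pi f-(\Pi f)^2\big]_-\,d\mu ,$$
where $X$ ranges over all $\{0,1\}$-valued variables jointly distributed with $Y$, and $u_-=\max(-u,0)$.

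The two suprema agree because $X^2=X$ and every $f$ with $0\le f\le1$ is of the form $E(X|Y)$.

**Definition 2.** A *slicing* is an operator $Sf=1_WE(f|\mathcal G)$, where $\mathcal G$ is a $\sigma$-field of Borel sets and $W\in\mathcal G$. It *has $j$ slices* if $Sf=\sum_{i=1}^jE(f|A_i)1_{A_i}$ for disjoint sets $A_i$. With $\|T\|_{\infty,1}=\sup_{|f|\le1}\|Tf\|_1$, the *distance to slicing* is
$$\delta=\inf_S\|\Pi-S\|_{\infty,1}.$$

The set $W$ is needed because $\mathcal M_Y$ need not contain the constants.

**3. Negativity and the distance to slicing.** The next theorem is our main result. It allows any closed subspace of $L_2(\mu)$, of finite or infinite dimension.

**Theorem 1.** *There is a universal constant $C$ such that, for every $\mu$ and every orthogonal projection $\Pi$ on $L_2(\mu)$,*
$$\nu/4\le\delta\le C\nu .$$
*If $\Pi$ has finite rank $k$, then for each $\epsilon>\nu$ there is a slicing $S$ with at most $2k$ slices and $\|\Pi-S\|_{\infty,1}\le C\epsilon$.*

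The constant produced by the proof is very large, and we have not tried to optimize it. Since $\mu$ may be an empirical distribution, the theorem also applies to hat matrices. A least squares design gives nearly valid fitted probabilities for all binary outcomes, in the sense of Definition 1, exactly when it is close to a cell means design.

The next proposition shows that the linear order cannot be improved, and that $\|\cdot\|_{\infty,1}$ cannot be replaced by the $L_2$ operator norm.

**Proposition 1.** *Let $A,B$ be disjoint with $\mu(A)=\mu(B)=a>0$, and let $\Pi$ project on to the span of $1_A-1_B$. Then $\nu\ge3a/4$ and $\delta\le2a$. However, $\|\Pi-S\|_{L_2\to L_2}\ge2^{-1/2}$ for every slicing $S$.*

**4. Consequences for WIRE and WAVE.** Although $\nu$ involves only binary predictors, it controls functional ones. For a slicing $S$, put $\operatorname{var}_S(X)=S(X\otimes X)-SX\otimes SX$, which is a nonnegative operator. Let
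$$\Delta=E[E(X\wr Y)\otimes E(X\wr Y)]-E[SX\otimes SX]$$
be the difference between the WIRE and SIR operators, before standardization by $\operatorname{var}(X)$.

**Theorem 2.** *Let $S$ be a slicing with $\|\Pi-S\|_{\infty,1}\le\eta$, where $\eta>0$. If $\|X\|\le1$, then*
$$E\|E(X\wr Y)-SX\|\le2\eta,\qquad E\|\operatorname{var}(X\wr Y)-\operatorname{var}_S(X)\|_{\rm HS}\le12\eta,\qquad\|\Delta\|_{\rm tr}\le2\eta .$$
*If only $E\|X\|^4<\infty$, then $\|\Delta\|_{\rm tr}\le8(\eta E\|X\|^4)^{1/2}$.*

By Theorem 1, any $\eta>C\nu$ is available, with one $S$ serving all predictors. In particular, when $\|X\|\le1$, the negative part of $\operatorname{var}(X\wr Y)$ has expected Hilbert–Schmidt norm at most $12C\nu$. Thus binary predictors are the worst case up to a constant.

**5. Tychonoff regularization.** The estimators in [12] use a regularized inverse. This replaces $\Pi$ by $\Gamma=\mathcal K(\mathcal K+\lambda I)^{-1}$, where $\mathcal K$ is the integral operator of $\kappa$ and $\lambda>0$. Define $\nu(\Gamma)$ and $\delta(\Gamma)$ by substituting $\Gamma$ for $\Pi$. Measure the shrinkage by $\tau(\Gamma)=\|\Gamma-\Gamma^2\|_{\infty,1}$.

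**Theorem 3.** *There is a universal constant $C'$ such that every self-adjoint $\Gamma$ on $L_2(\mu)$ with spectrum in $[0,1]$ satisfies*
$$[\nu(\Gamma)+\tau(\Gamma)]/7\le\delta(\Gamma)\le C'[\nu(\Gamma)+\tau(\Gamma)].$$

Thus such a smoother can differ from slicing only through negative variances or through shrinkage.

**6. The dimension of the feature space.** Let $s_1,\dots,s_r$ be independent functions of $Y$, each equal to $\pm1$ with probability $1/2$. The signs of the principal component scores of a Gaussian response are an example. Let $\rho=r^{-1}\sum_j\|\Pi s_j\|_2^2$ be the average share of their variance that the feature space explains.

**Theorem 4.** *If $\Pi$ has finite rank $k$, then, with $C$ as in Theorem 1,*
$$\rho\le2r^{-1}\log(2k+1)+C\nu .$$
*In particular, either $\nu>\rho/(2C)$ or $2k+1\ge e^{\rho r/4}$.*

Both alternatives occur. The span of $s_1,\dots,s_r$ attains $\rho=1$ in dimension $r$. Slicing by all sign patterns attains $\rho=1$ and $\nu=0$ in dimension $2^r$. So the economy of weak conditional moments has to be paid for with negative variances. Raising the degree of a polynomial kernel does not remove them.

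**Corollary 1.** *Suppose $Y$ is centered Gaussian with a covariance operator of infinite rank. For $\kappa(y,y')=(1+\alpha\langle y,y'\rangle)^m$, with any $\alpha>0$ and any integer $m\ge1$, we have $\nu\ge2/(\pi C)$.*

## SUPPLEMENTARY MATERIAL

We write $a\lesssim b$ if $a$ is at most a universal multiple of $b$. Integrals are taken with respect to $\mu$. Two sets are *within $b$* of each other if their symmetric difference has measure at most $b$.

Fix $\epsilon>\nu$, and put
$$Q=I-\Pi,\qquad e=\Pi1,\qquad q(f)=\|Qf\|_1,\qquad D(f)=\|Qf\|_2^2 .$$
For a set $A$, write $q(A)=q(1_A)$ and $D(A)=D(1_A)$. Both $q$ and $\sqrt D$ are seminorms. Also $D(f)\le\|f\|_2^2$, and $D(f)\le q(f)$ when $|f|\le1$.

Let $\omega(u)$ be the distance from $u$ to $[0,1]$. Since $(u-u^2)_-=\omega(u)+\omega(u)^2$,
$$\int\big[\omega(\Pi f)+\omega(\Pi f)^2\big]\le\epsilon\qquad(0\le f\le1).\tag{S.1}$$

**S.1. Nearly preserved functions.** Let $\bar\Pi f$ be $\Pi f$ truncated to $[-1,1]$.

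**Lemma S.1.** *For $|f|,|g|\le1$, $t\ge0$ and any set $A$:*

(a) $\|\Pi f-\bar\Pi f\|_1\le2\epsilon$ *and* $q(\bar\Pi f)\le8\epsilon$;

(b) $q(A)\le2D(A)+3\epsilon$;

(c) $q((f-t)_+)\le2q(f)+9\epsilon$;

(d) $q(fg)\lesssim q(f)+q(g)+\epsilon$;

(e) $D(|f|)\le D(f)+4\epsilon$.

*Proof.* (a) Let $u=\Pi f-\bar\Pi f$. Then $|u|\le\omega(\Pi f_+)+\omega(\Pi f_-)$, so $\|u\|_1\le2\epsilon$ and $\|u\|_2\le2\sqrt\epsilon$. The same bounds hold for $g$, and hence
$$\langle\Pi u,g\rangle=\langle u,\bar\Pi g\rangle+\langle u,\Pi g-\bar\Pi g\rangle\le6\epsilon .$$
Thus $\|\Pi u\|_1\le6\epsilon$. Now use $Q\bar\Pi f=-Qu$.

(b) Let $u=\Pi1_A$. By (S.1), $q(A)\le\int_A(1-u)+\int_{A^c}u+2\epsilon$. The first integral equals $D(A)$. The second equals $D(A)+\int_A(e-1)\le D(A)+\epsilon$.

(c) We may assume $t\le1$. For $h=(f-t)_+$ we have $\Pi h=\Pi f-te+\Pi(t-f)_+$. So (S.1) gives
$$\int(f-t-\Pi h)_+\le q(f)+3\epsilon,\qquad\int(\Pi h)_-\le\epsilon .$$
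Hence $\int(h-\Pi h)_+\le q(f)+4\epsilon$. Also $\int(\Pi h-h)=\int(e-1)h\le\epsilon$. Finally, $q(h)=\int(\Pi h-h)+2\int(h-\Pi h)_+$.

(d) The identity $f^2=2\int_0^1[(f-t)_++(-f-t)_+]\,dt$ and (c) give the bound for squares. Then use $fg=[(f+g)/2]^2-[(f-g)/2]^2$.

(e) We have $D(|f|)-D(f)=-4\langle f_+,\Pi f_-\rangle\le4\epsilon$. $\square$

A *family* $\mathcal P=(A_i)$ is a finite collection of disjoint sets, which need not cover the space. Its *cost* is $c(\mathcal P)=\sum_iD(A_i)$. With independent fair signs $\sigma_i$, put $f_\sigma=\sum_i\sigma_i1_{A_i}$, so that $c(\mathcal P)=ED(f_\sigma)$. The *join* $\mathcal P\vee\mathcal P'$ consists of the sets $A_i\cap A'_j$, $A_i\setminus\bigcup_jA'_j$ and $A'_j\setminus\bigcup_iA_i$.

**Lemma S.2.** *If $|\alpha_i|\le1$, then $q(\sum_i\alpha_i1_{A_i})\lesssim c(\mathcal P)+\epsilon$. Moreover, $c(\mathcal P\vee\mathcal P')\lesssim c(\mathcal P)+c(\mathcal P')+\epsilon$.*

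*Proof.* Since $|f_\sigma|$ is the indicator of $\bigcup_iA_i$, Lemma S.1(e) gives $D(\bigcup_iA_i)\le c(\mathcal P)+4\epsilon$. The same holds for subfamilies. Lemma S.1(b) then proves the first claim for $\alpha_i=\pm1$, and convexity proves it in general.

Define $f'_{\sigma'}$ from $\mathcal P'$ with independent signs. The cost of the join is
$$ED(f_\sigma f'_{\sigma'})+ED\big(f_\sigma-f_\sigma|f'_{\sigma'}|\big)+ED\big(f'_{\sigma'}-f'_{\sigma'}|f_\sigma|\big).$$
Apply the first claim and Lemma S.1(d). $\square$

**S.2. Error reduction.** The next lemma repairs a family at a price proportional to its cost, however many members it has.

**Lemma S.3.** *There is a universal $K$ such that every family $(A_i)$ of cost $c$ can be replaced by a family $(A'_i)$ of cost at most $K\epsilon$ with $\sum_i\mu(A_i\triangle A'_i)\le256c$.*

*Proof.* Put $h_\sigma=\bar\Pi f_\sigma$ and $a_i=E(\sigma_ih_\sigma)$, the expectation being over the signs. Bessel's inequality gives
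$$\sum_ia_i^2\le1\ \text{ pointwise},\qquad\sum_i\|a_i-1_{A_i}\|_2^2\le E\|h_\sigma-f_\sigma\|_2^2\le c.\tag{S.2}$$
For independent copies $\sigma^1,\dots,\sigma^l$ of $\sigma$,
$$a_i^l=E(\sigma^1_i\cdots\sigma^l_i\,h_{\sigma^1}\cdots h_{\sigma^l}).$$
The products $\sigma^1_i\cdots\sigma^l_i$ are orthonormal in $i$. Applying $Q$, Bessel's inequality and Lemma S.1(a),(d), we obtain
$$\sum_iD(a_i^l)\le ED(h_{\sigma^1}\cdots h_{\sigma^l})\le C_l\epsilon .$$
Consequently $\sum_iD(\psi(a_i))\le C_\psi\epsilon$ for every polynomial $\psi$ with $\psi(0)=0$.

Divide $(3/4,7/8]$ into $J=544$ equal intervals. Wherever $a_i\in(3/4,7/8]$, we have $|a_i-1_{A_i}|\ge1/8$. By (S.2), one of the intervals, say $(t,t']$, satisfies
$$\sum_i\mu(t<a_i\le t')\le64c/J .$$
Put $A'_i=\{a_i>t\}$. These sets are disjoint because $2t^2>1$. On $A_i\triangle A'_i$ we again have $|a_i-1_{A_i}|\ge1/8$, so $\sum_i\mu(A_i\triangle A'_i)\le64c$.

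Let $\varphi$ equal $0$ below $t$, equal $1$ above $t'$, and be linear in between. The function $[\varphi(s)-s]/[s(1-s)]$ extends continuously to $[-1,1]$. By Weierstrass's theorem, there is a polynomial $\psi$ with
$$|\psi(s)-\varphi(s)|\le|s(1-s)|/J\qquad(|s|\le1).$$
In particular $\psi(0)=0$. Since $|a_i(1-a_i)|\le2|a_i-1_{A_i}|$,
$$\sum_i\|\psi(a_i)-1_{A'_i}\|_2^2\le8c/J^2+128c/J\le c/4 .$$
Only $J$ polynomials can occur. The new cost is therefore at most $c/2+C_0\epsilon$, with $C_0$ universal.

Set $K=4C_0$, and repeat this step as long as the cost exceeds $K\epsilon$. Each step multiplies the cost by at most $3/4$. So the process stops, and the total change is at most $256c$. $\square$

**S.3. A game between families.** Let $d(F,\mathcal P)$ be the least value of $\mu(F\triangle B)$ over unions $B$ of members of $\mathcal P$. Explicitly,
$$d(F,\mathcal P)=\mu\Big(F\setminus\bigcup_iA_i\Big)+\sum_i\min\{\mu(A_i\cap F),\mu(A_i\setminus F)\}.$$

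**Lemma S.4.** *For every finite partition $\mathcal R$ there is a family $\mathcal P$ with $c(\mathcal P)\le K\epsilon$ such that $d(F,\mathcal P)\lesssim D(F)+\epsilon$ for all $F\in\sigma(\mathcal R)$.*

*Proof.* Let $\mathcal R$ have $N$ cells. A *weighted family* attaches to each member $A_i$ a function $w_i:\mathcal R\to[1,\infty)$ whose values sum to at most $4N$. Its *score* $p$ equals $w_i(R)$ on $A_i\cap R$, for $R\in\mathcal R$, and equals $1$ off $\bigcup_iA_i$. A *strategy* is a weighted family of cost at most $K\epsilon$; the empty family is one. The payoff of $p'$ against $p$ is
$$V(p',p)=\int\frac{p'}{p+p'} .$$

*Step 1: an equilibrium.* We claim that some finitely supported random strategy $p$ satisfies
$$EV(p',p)\le1/2+\epsilon\quad\text{for every strategy }p'.\tag{S.3}$$
Indeed, $V(p',p)$ is the inner product of $p'e^{-sp'}$ and $e^{-sp}$ in $L_2(\mu\times ds)$, where $s>0$ and $e^{-sp}$ denotes the exponential. Since $1\le p\le4N$, the pairs $(pe^{-sp},e^{-sp})$ form a bounded set. Their closed convex hull is weakly compact, and $V$ extends to it as a bi-affine, separately weakly continuous function.

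Because $V(p',p)+V(p,p')=1$, the extension equals $1/2$ on the diagonal. The minimax theorem [15] gives
$$\min_z\max_{z'}V(z',z)=\max_{z'}\min_zV(z',z)\le1/2 .$$
Approximating a minimizer in norm by a finite convex combination proves (S.3).

*Step 2: sharpening and merging.* Given a weighted family and $F\in\sigma(\mathcal R)$, we weight $\mathcal P\vee\{F\}$ as follows. For each $i$, one of $F$ and $F^c$, call it $F_i$, consists of cells of total $w_i$-weight at most $2N$.

- The set $A_i\cap F_i$ receives the weights $\frac32w_i$ on those cells and $1$ on the other cells. The total is at most $4N$.
- The set $A_i\setminus F_i$ keeps $w_i$.
- The set $F\setminus\bigcup_iA_i$ receives the constant weight $\frac32$.

The new score $p^*$ satisfies
$$p^*\ge p,\qquad\mu(p^*=\tfrac32p)\ge d(F,\mathcal P).\tag{S.4}$$
Two weighted families can also be *merged*: take their join and average the weights, counting a missing weight as $1$. This averages the scores.

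*Step 3: an inequality.* There is a universal $\gamma>0$ such that, for numbers $p_j^*\ge p_j>0$,
$$\sum_{\rm cyclic}\frac{p_1^*+p_2^*}{p_1^*+p_2^*+2p_3}\ge\frac32+\gamma\,1\{p_1^*\ge\tfrac32p_1\}.\tag{S.5}$$
To see this, normalize so that $p_1+p_2+p_3=1$. The sum increases with each $p_j^*$. At $p^*=p$ it equals $\sum_j(1-p_j)/(1+p_j)$. By strict convexity this is at least $3/2$, with equality only at the center of the simplex. At $p^*=(\frac32p_1,p_2,p_3)$ the sum is continuous on the closed simplex. It is no smaller than before, and is strictly larger at the center. Its minimum therefore exceeds $3/2$.

*Step 4: a challenge.* Fix any rule assigning a set $F\in\sigma(\mathcal R)$ to each strategy. Draw three independent copies of the random strategy in (S.3), with families $\mathcal P_j$, scores $p_j$, assigned sets $F_j$ and sharpened scores $p_j^*$.

Merge the first two sharpened families. By Lemma S.2, the result has cost $\lesssim\epsilon+D(F_1)+D(F_2)$. Repair it by Lemma S.3, keeping the weights. This produces a strategy that is independent of $p_3$. Its score equals $(p_1^*+p_2^*)/2$ outside a set of measure $\lesssim\epsilon+D(F_1)+D(F_2)$. Hence (S.3) gives
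$$E\int\frac{p_1^*+p_2^*}{p_1^*+p_2^*+2p_3}-\frac12\lesssim\epsilon+ED(F_1).$$
By symmetry, (S.4) and (S.5), the left side is at least $(\gamma/3)Ed(F_1,\mathcal P_1)$. Thus
$$E[d(F_1,\mathcal P_1)-C_1D(F_1)]\le C_1\epsilon ,$$
where $C_1$ is universal and, in particular, does not depend on the rule.

Now take the rule that maximizes $d(F,\mathcal P)-C_1D(F)$ over $F\in\sigma(\mathcal R)$. For some strategy, this maximum is at most $C_1\epsilon$. $\square$

**S.4. Passage to a $\sigma$-field.** The families obtained for different partitions are only approximately nested. The next lemma extracts a limit from them.

**Lemma S.5.** *Let $z_1,z_2,\dots$ be finitely valued random variables, and let $b>0$. Suppose that for all $n<m$ there is a map $\theta_{mn}$ with $\mu(z_n\ne\theta_{mn}(z_m))\le b$. Then there is a $\sigma$-field $\mathcal G$ such that each event in $\bigcup_n\sigma(z_n)$ is within $120b$ of an event in $\mathcal G$, and conversely.*

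*Proof.* We use Komlós's theorem [10]: an $L_1$-bounded sequence has a subsequence all of whose further subsequences have Cesàro means converging almost surely to one limit.

By diagonalization, pass to a subsequence such that, for each $n$, the empirical distribution of $\theta_{mn}(z_m)$ over $n<m\le M$ converges almost surely as $M\to\infty$. Call the limit $\pi_n$. Put $\beta_n=1-\pi_n(\{z_n\})$, so that $E\beta_n\le b$. Thinning again, we may assume that the Cesàro means of $\beta_n$ converge almost surely to some $\beta$, with $E\beta\le b$. Events of discarded variables are within $b$ of events of retained ones.

View $\xi=(z_n,\pi_n)_{n\ge1}$ as a random point of a compact metric product space. The points at which all these limit relations hold and $\beta\le0.01$ form a Borel set of probability at least $1-100b$. Choose a compact subset $\Xi$ of probability at least $1-101b$. On $\Xi$ define
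$$t(\xi,\xi')=\sup_n\|\pi_n-\pi'_n\|_{\rm TV}.$$

Suppose $t(\xi,\xi')<1/2$. Then $z_n=z'_n$ whenever $\beta_n,\beta'_n\le1/4$, and the remaining indices have upper density at most $0.08$. By the definition of $\pi_n$, it follows that $t(\xi,\xi')\le0.08$.

Hence $t\le0.08$ is an equivalence relation on $\Xi$, and inequivalent points have $t\ge1/2$. The relation is closed because $t$ is lower semicontinuous. Let $\mathcal G$ consist of the events $\{\xi\in Z\}$ for which $Z$ is Borel and $Z\cap\Xi$ is a union of classes.

First consider an event $\{z_n\in I\}$. Let $Z$ be the union of the classes that meet $\{\pi_n(I)\ge1/2\}$. This set is compact, and $\pi_n(I)\ge0.42$ on it. So $\{\xi\in Z\}$ agrees with $\{z_n\in I\}$ whenever $\xi\in\Xi$ and $\beta_n\le1/4$. The two events are therefore within $105b$.

Conversely, let $\{\xi\in Z\}\in\mathcal G$. Choose compact sets $Z_1\subseteq\Xi\cap Z$ and $Z_0\subseteq\Xi\setminus Z$ that cover $\Xi$ up to probability $b$. By compactness there is an $N$ such that
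$$\max_{n\le N}\|\pi_n-\pi'_n\|_{\rm TV}>0.4\quad\text{on }Z_0\times Z_1 .$$
Choose $M$ so large that, outside an event of probability $b$, the empirical distribution of $\theta_{mn}(z_m)$ over $N<m\le M$ is at distance at most $0.1$ from $\pi_n$ for all $n\le N$.

In these empirical distributions, replace each $z_m$ by $\theta_{M+1,m}(z_{M+1})$, and call the results $\hat\pi_n$. The fraction of the $z_m$ that change has mean at most $b$. So, outside an event of probability $11b$,
$$\max_{n\le N}\|\hat\pi_n-\pi_n\|_{\rm TV}\le0.2 .$$
Consider the event that $\max_{n\le N}\|\hat\pi_n-\pi'_n\|_{\rm TV}\le0.2$ for some point $\xi'\in Z_1$. It belongs to $\sigma(z_{M+1})$. Outside the exceptional event, it holds when $\xi\in Z_1$ and fails when $\xi\in Z_0$. It is therefore within $113b$ of $\{\xi\in Z\}$. $\square$

**S.5. Proof of Theorem 1.** *The lower bound.* Let $\Gamma$ be self-adjoint with spectrum in $[0,1]$, and let $S$ be a slicing with $\|\Gamma-S\|_{\infty,1}\le\eta$. For $|f|\le1$, expanding both sides gives
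$$\|\Gamma f-Sf\|_2^2+\langle f,(\Gamma-\Gamma^2)f\rangle=\langle(\Gamma-S)f,f-2Sf\rangle\le3\eta.\tag{S.6}$$
Both terms on the left are nonnegative. If $0\le f\le1$, then $\omega(\Gamma f)\le|\Gamma f-Sf|$, so $\nu(\Gamma)\le4\eta$. Take $\Gamma=\Pi$.

The upper bound takes three steps.

*Step 1: the slicing.* We construct $\mathcal G$ and $W\in\mathcal G$ such that, with $\mathcal G_W=\{B\in\mathcal G:B\subseteq W\}$,
$$q(B)\lesssim\epsilon\quad(B\in\mathcal G_W),\qquad\inf_{B\in\mathcal G_W}\mu(F\triangle B)\lesssim D(F)+\epsilon\quad(F\text{ Borel}).\tag{S.7}$$

Take a sequence of sets that is dense for the distance $\mu(F\triangle F')$. Obtain $\mathcal P_m$ from Lemma S.4, with $\mathcal R$ generated by the first $m$ of these sets and the members of $\mathcal P_1,\dots,\mathcal P_{m-1}$. Let $z_m$ be the index of the member of $\mathcal P_m$ containing the point, or $0$ if there is none. For $n<m$, put $\theta_{mn}(0)=0$, and let $\theta_{mn}(i)$ be a most probable value of $z_n$ given $z_m=i$.

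Form a random union $B$ by including each member of $\mathcal P_n$ independently with probability $1/2$. Lemmas S.2 and S.4 give $d(B,\mathcal P_m)\lesssim\epsilon$. Suppose $z_n$ has conditional probabilities $(v_l)$ on a member $A$ of $\mathcal P_m$. Points with different values of $z_n$ are separated by $B$ with probability $1/2$, so
$$E\min\{\mu(B|A),\mu(B^c|A)\}\ge E[\mu(B|A)\mu(B^c|A)]=\tfrac14\Big(1-\sum_lv_l^2\Big)\ge\tfrac14\big(1-\max_lv_l\big).$$
Also $E\mu(B\cap\{z_m=0\})=\frac12\mu(z_n\ne0,z_m=0)$. Summing these contributions,
$$\mu(z_n\ne\theta_{mn}(z_m))\le4Ed(B,\mathcal P_m)\lesssim\epsilon .$$
Let $\mathcal G$ be given by Lemma S.5. By density and Lemma S.4, every Borel set $F$ is within $O(D(F)+\epsilon)$ of a set in $\mathcal G$.

Next put $W_0=\{e>1/2\}$. Since $\int e(1-e)=0$, (S.1) gives
$$D(W_0)\le\|1_{W_0}-e\|_2^2\le\int|e(1-e)|\le2\epsilon .$$
Choose $W\in\mathcal G$ within $O(\epsilon)$ of $W_0$. Off $W_0$ we have $\Pi1_F\le1/2+(\Pi1_{F^c})_-$, so $\mu(F\setminus W_0)\le2q(F)+2\epsilon$. Together with Lemma S.1(b), this proves the second part of (S.7).

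By Lemma S.5, each $B\in\mathcal G_W$ is within $O(\epsilon)$ of $W_0\cap U$ or of $W_0\setminus U$, where $U$ is a union of members of some $\mathcal P_m$. Both of these sets have $q\lesssim\epsilon$, by Lemmas S.1 and S.2. Hence $D(B)\lesssim\epsilon$, and Lemma S.1(b) proves the first part of (S.7).

Let $S$ be the slicing defined by $\mathcal G$ and $W$. Writing a function as an integral of indicators of its level sets, we get
$$q(h)\lesssim\epsilon\quad\text{if }h=Sh\text{ and }|h|\le1.\tag{S.8}$$

*Step 2: a Cheeger-type argument.* We show that
$$\|\Pi f\|_2^2\lesssim\epsilon\quad\text{if }Sf=0\text{ and }|f|\le1.\tag{S.9}$$
Let $h$ be a conditional median of $\bar\Pi f$ given $\mathcal G$, multiplied by $1_W$. Put $g=(\bar\Pi f-h)/2$. Then $|g|\le1$, and $q(g)\lesssim\epsilon$ by Lemma S.1(a) and (S.8).

For $t>0$, the set $F_t=\{g>t\}$ has conditional probability at most $1/2$ on $W$. Thus $\mu(F_t\triangle B)\ge\mu(F_t)$ for all $B\in\mathcal G_W$. By (S.7),
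$$\mu(F_t)\le C_2[D(F_t)+\epsilon]$$
for a universal $C_2\ge1$. Put $\theta=1/(8C_2)$ and
$$\varphi_t=\frac{(g-t)_+-(g-(1+\theta)t)_+}{\theta t}.$$
Lemma S.1(c) gives $D(\varphi_t)\lesssim\epsilon/t$. Moreover, $\|1_{F_t}-\varphi_t\|_2^2\le\mu(F_t)-\mu(F_{(1+\theta)t})$. Hence, for $0<t\le1$,
$$\mu(F_t)\le O(\epsilon/t)+2C_2\big[\mu(F_t)-\mu(F_{(1+\theta)t})\big].$$
Integrating against $2t\,dt$ yields
$$\|g_+\|_2^2\le O(\epsilon)+2C_2\big[1-(1+\theta)^{-2}\big]\|g_+\|_2^2\le O(\epsilon)+\tfrac12\|g_+\|_2^2 .$$
The same argument applies to $-g$, so $\|g\|_2^2\lesssim\epsilon$. Since $\langle f,h\rangle=0$,
$$\|\Pi f\|_2^2\le2\langle f,g\rangle+2\epsilon\le2\|\Pi f\|_2\|g\|_2+2q(g)+2\epsilon .$$
This proves (S.9).

*Step 3: conclusion.* For $|f|,|g|\le1$, put $f'=f-Sf$ and $g'=g-Sg$. Then
$$\langle g,(\Pi-S)f\rangle=\langle\Pi g',\Pi f'\rangle-\langle g,QSf\rangle-\langle QSg,f'\rangle .$$
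Each term is $O(\epsilon)$, by (S.8) and by (S.9) applied to $f'/2$ and $g'/2$. So $\|\Pi-S\|_{\infty,1}\le\eta$, where $\eta$ is a universal multiple of $\epsilon$. Letting $\epsilon\downarrow\nu$ gives $\delta\le C\nu$.

*The number of slices.* Suppose $\Pi$ has rank $k$. By approximation with simple functions, there is a finite partition $(A_i)$ of $W$ in $\mathcal G$ whose slicing $S_1$ satisfies $\|(S-S_1)\Pi\|_{L_2\to L_2}\le\eta$. Since $S_1=S_1S$ and $SQ=S(S-\Pi)$, we also have $\|(S-S_1)Q\|_{\infty,1}\le2\eta$. Thus $\|\Pi-S_1\|_{\infty,1}\le4\eta$.

The cost of $(A_i)$ is $E\langle f_\sigma,(S-\Pi)f_\sigma\rangle\le\eta$. Discard the null slices and those with $D(A_i)>\mu(A_i)/2$. Their total measure is at most $2\eta$, so the error is now at most $6\eta$. Each remaining slice has $\|\Pi1_{A_i}\|_2^2/\mu(A_i)\ge1/2$. These ratios sum to at most $\operatorname{tr}\Pi=k$, so at most $2k$ slices remain. $\square$

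**S.6. The remaining proofs.**

*Proof of Proposition 1.* We have $\Pi1_A=-1/2$ on $B$, so $\nu\ge3a/4$. Since $|\Pi f|\le1_{A\cup B}$ for $|f|\le1$, the slicing $S=0$ gives $\delta\le2a$.

If $\|\Pi-S\|_{L_2\to L_2}<1$, then $S$ has rank one, so its range is spanned by an indicator $1_F$. The norm is then the sine of the angle between the two ranges. The squared cosine is
$$\frac{[\mu(F\cap A)-\mu(F\cap B)]^2}{2a\mu(F)}\le\frac12.\qquad\square$$

*Proof of Theorem 2.* Put $T=\Pi-S$. Grothendieck's inequality [14] states that, for Hilbert-valued functions $G,G'$ of pointwise norm at most $1$,
$$\int\langle TG,G'\rangle\le K_G\|T\|_{\infty,1},\qquad K_G<2 .$$
Hence $\int\|TG\|\le2\eta$. The identity in (S.6), summed over coordinates, then gives $\int\|TG\|^2\le6\eta$.

Apply these bounds to $G=E(X|Y)$, and to $G=E(X\otimes X|Y)$ with the Hilbert–Schmidt norm. The first two assertions follow, because
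$$\|u\otimes u-v\otimes v\|_{\rm HS}\le2\|u-v\|+\|u-v\|^2\qquad(\|v\|\le1).$$
The third follows from $\Delta=\int TG\otimes G$, where $G=E(X|Y)$.

For the last assertion put $m_4=E\|X\|^4$, and split $G=G_1+G_2$ with $G_1=G\,1\{\|G\|\le M\}$. Then $\int\|G_2\|^2\le m_4/M^2$. Since $T$ is a self-adjoint contraction on $L_2$,
$$\|\Delta\|_{\rm tr}\le2\eta M^2+2\sqrt{6\eta m_4}+m_4/M^2 .$$
Take $M^2=\sqrt{m_4/\eta}$. $\square$

*Proof of Theorem 3.* As $\Gamma-\Gamma^2$ is positive semidefinite, $\tau=\tau(\Gamma)$ is the supremum of its quadratic form over $|f|\le1$. Thus (S.6) gives $\tau\le3\delta(\Gamma)$ as well as $\nu(\Gamma)\le4\delta(\Gamma)$.

For the upper bound, let $\Pi$ be the spectral projection of $\Gamma$ for $(1/2,1]$. In the sense of quadratic forms,
$$|\Gamma-\Pi|\le2(\Gamma-\Gamma^2),\qquad(\Gamma-\Pi)^2\le\Gamma-\Gamma^2 .$$
Hence $\|\Gamma-\Pi\|_{\infty,1}\le2\tau$, and $\|(\Gamma-\Pi)f\|_2^2\le\tau$ for $|f|\le1$. Since $\omega(\Pi f)\le\omega(\Gamma f)+|(\Gamma-\Pi)f|$, we obtain $\nu(\Pi)\le2\nu(\Gamma)+4\tau$. Apply Theorem 1 to $\Pi$. $\square$

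*Proof of Theorem 4.* Take $\epsilon>\nu$ and a slicing $S$ with at most $2k$ slices $A_i$, as in Theorem 1. Then $\|\Pi s_j\|_2^2\le\|Ss_j\|_2^2+C\epsilon$.

Put $s=(s_1,\dots,s_r)$ and $v_i=E(s|A_i)$. By Jensen's inequality and the bound $\cosh x\le\exp(x^2/2)$,
$$\exp(\|v_i\|^2)\le E[\exp(v_i^\top s)\,|\,A_i]\le\exp(\|v_i\|^2/2)/\mu(A_i).$$
Therefore
$$\sum_j\|Ss_j\|_2^2=\sum_i\mu(A_i)\|v_i\|^2\le2\sum_i\mu(A_i)\log\frac1{\mu(A_i)}\le2\log(2k+1).$$
Divide by $r$ and let $\epsilon\downarrow\nu$. $\square$

*Proof of Corollary 1.* Let $\zeta_1,\zeta_2,\dots$ be the standardized principal component scores of $Y$. The closure of $\mathcal M_Y$ is the closed span of the Hermite products of total degree at most $m$ in these scores. On functions of $\zeta_1,\dots,\zeta_r$, the operator $\Pi$ therefore acts as the projection on to polynomials of degree at most $m$ in those variables.

This restriction has rank $\binom{r+m}{m}$ and negativity at most $\nu$. For $s_j=\operatorname{sign}\zeta_j$ we have $\|\Pi s_j\|_2^2\ge(E|\zeta_j|)^2=2/\pi$. Apply Theorem 4 to the restriction and let $r\to\infty$. $\square$
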